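\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Turnpike properties for constrained zero-sum stochastic linear quadratic differential games with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
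\maketitle

\noindent{\bf Abstract:} We study zero-sum stochastic linear quadratic (SLQ) differential games over long horizons. The coefficients are arbitrary bounded progressively measurable processes, and the players face convex control constraints. We assume that the performance functional is convex-concave, with a modulus that is uniform in the horizon and bounds both state and control, and that feasible controls can stabilize the system. Then the infinite-horizon game has a unique overtaking saddle strategy. Its squared distance on $[0,t]$ from the saddle strategy for the horizon $T$ is $O((1+T-t)^{-1})$, and this order is optimal. The convergence is exponential if the game is homogeneous, or if the system can be stabilized along directions that the constraints leave free. In the latter case the exponent is at least a constant multiple of the convexity-concavity modulus, which is again the optimal order. The turnpike theorem of Li, Wu and Zhang for stable, unconstrained, homogeneous games with Markovian switching is recovered in a sharper form.

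\medskip
\noindent{\bf Keywords:} Zero-sum stochastic differential games; Linear quadratic; Turnpike property; Random coefficients; Control constraints; Stabilizability.

\section{Introduction}

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a filtered probability space that satisfies the usual conditions and carries a one-dimensional $\mathbb F$-Brownian motion $W$. The filtration is otherwise arbitrary. All processes are progressively measurable. For a random variable $\xi$ and a process $\varphi$ we write
\[
\|\xi\|^2=\E|\xi|^2,\qquad \|\varphi\|_{s,t}^2=\E\int_s^t|\varphi(\tau)|^2d\tau .
\]
The space $L^{2,loc}_{\mathbb F}$ consists of the processes for which the seminorms $\|\cdot\|_{0,T}$, $T<\infty$, are finite, with the topology that they generate.

For a control $u=(u_1,u_2)$ with values in $\R^{m_1}\times\R^{m_2}$, consider the state equation in $\R^n$
\begin{equation}\label{state}
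dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=\xi\in L^2(\mathcal F_0),
\end{equation}
and, with $z=(X,u)$, the performance functional
\begin{equation}\label{cost}
J_T(\xi;u_1,u_2)=\E\int_0^T\big[\ip{\mathbf Qz,z}+2\ip{q,X}+2\ip{r,u}\big]dt,
\qquad \mathbf Q=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.
\end{equation}
Here $A,B,C,D$ and the symmetric matrix $\mathbf Q$ are processes whose operator norms are at most a constant $L$. The \emph{data} $f=(b,\sigma,q,r)$ satisfy
\[
\beta\triangleq\sup_{t\ge0}\|f\|_{t,t+1}<\infty .
\]
The game is \emph{homogeneous} if $\beta=0$.

Player $k$ chooses $u_k$ from a class $\U_k\subset L^{2,loc}_{\mathbb F}$. We require that $\U_k$ be closed and convex, that $0\in\U_k$, and that
\begin{equation}\label{paste}
\mathbf 1_\Gamma v+\mathbf 1_{\Gamma^c}v'\in\U_k\quad\text{for all }v,v'\in\U_k\text{ and all Borel sets }\Gamma\subset[0,\infty).
\end{equation}
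This allows constraints $u_k(t)\in U_k(t,\omega)$ with closed convex sets containing $0$. It also allows moment constraints such as $\E|u_k(t)|^2\le1$, adaptedness to a given subfiltration for each player, and combinations of these. Elements of $\U=\U_1\times\U_2$ are called \emph{feasible}. A control on a subinterval is identified with its extension by zero.

\medskip
\textbf{Problem (C-ZLQ)$_T$.} Find a feasible $\bar u_T$ on $[0,T]$ such that
\[
J_T(\xi;\bar u_{1,T},u_2)\le J_T(\xi;\bar u_T)\le J_T(\xi;u_1,\bar u_{2,T}),\qquad\forall (u_1,u_2)\in\U .
\]

When $\beta>0$ the functional need not converge as $T\to\infty$, so the limiting game is posed with the overtaking criterion.

\medskip
\textbf{Problem (C-ZLQ)$_\infty$.} Find $\bar u_\infty\in\U$ such that, for $k=1,2$ and every $u\in\U$ that differs from $\bar u_\infty$ only in its $k$-th component,
\[
\liminf_{T\to\infty}\,(-1)^{k+1}\big[J_T(\xi;u)-J_T(\xi;\bar u_\infty)\big]\ge0 .
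\]

Solutions are called \emph{open-loop saddle strategies}. We write $\bar z_T=(\bar X_T,\bar u_T)$ and $\bar z_\infty=(\bar X_\infty,\bar u_\infty)$ for the corresponding state-control pairs, and add a prime when the initial state is $\xi'$.

Our starting point is the theorem of Li, Wu and Zhang \cite[Theorem 5.2]{LWZ}. They take coefficients that are functions of a finite Markov chain, no constraints and $\beta=0$. Assuming uniform convexity-concavity and $L^2$-stability of the uncontrolled system, they prove
\begin{equation}\label{old}
\E|\bar z_T(t)-\bar z_\infty(t)|^2\le K|x|^2\big[e^{-\mu t}+e^{-\mu(T-t)}\big]
\end{equation}
for deterministic initial states $x$. We remove the Markov structure, the homogeneity and the stability, and we admit constraints. Under hypotheses (H1)--(H2) of Section 2, which follow from theirs, we show that
\begin{equation}\label{new}
\|\bar z_T-\bar z_\infty\|_{0,t}^2\le K\,\frac{e^{-\lambda T}\|\xi\|^2+\beta^2}{1+T-t},\qquad
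\|\bar z_\infty-\bar z'_\infty\|_{t,\infty}^2\le K\,\frac{e^{-\lambda t}(\|\xi\|^2+\|\xi'\|^2)+\beta^2}{1+t}.
\end{equation}
Thus, away from both ends of $[0,T]$, the equilibrium follows a path that depends neither on $T$ nor on the initial state.

Zero-sum SLQ games on a finite horizon were treated by Hilbert space methods by Mou and Yong \cite{MY}, and Sun \cite{Sun} solved their Riccati equation under uniform convexity-concavity. Random coefficients and cone constraints appear in Zhang and Xu \cite{ZX} and in Tang, Li and Xiong \cite{TLX}, again for a fixed horizon.

The turnpike theory of SLQ control began with Sun, Wang and Yong \cite{SWY}. It has been extended to regime switching \cite{MWY} and to indefinite costs \cite{HLWX}. Lin and Touzi \cite{LT} study ergodic SLQ control with random coefficients, for one unconstrained player and a positive definite cost. For zero-sum games, the works closest to ours are \cite{LWZ} and Sun and Yong \cite{SY}, who treat constant coefficients and constant data. Both assume stability, have no constraints, and rely on the convergence of Riccati equations. Monotonicity conditions give turnpike theorems for other classes of games in Carlson and Haurie \cite{CH}, who also use overtaking equilibria, and in Cohen and Zitridis \cite{CZ}.

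The contributions of this paper are the following.
\begin{enumerate}
\item Under (H1)--(H2) we solve Problem (C-ZLQ)$_\infty$ and prove \eqref{new} (Theorems \ref{thm-inf} and \ref{thm-main}). We are not aware of an earlier turnpike theorem for zero-sum SLQ games with general random coefficients or with control constraints. The stabilizability condition (H2) is necessary for \eqref{new} to hold from all initial times. For $\beta=0$ the error is exponentially small on all of $[0,T]$. For $\beta>0$ the order $(1+T-t)^{-1}$ is attained, so constraints can destroy the exponential rate (Example \ref{ex-alg}).

\item If the system can be stabilized along unconstrained directions (hypothesis (H3)), the rate is exponential for all data (Theorem \ref{thm-exp}). This covers stable systems with any constraints, and stabilizable systems without constraints. The exponent is $c\delta$, where $\delta$ is the modulus in (H1) and $c$ depends only on $L$ and the stabilizability constant. This order in $\delta$ is optimal. For fixed constraint sets, (H3) is necessary for the exponential estimates to hold uniformly in the data and the initial time (Proposition \ref{prop-nec}).

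\item In the setting of \cite{LWZ}, the right side of \eqref{old} improves to $K|x|^2e^{-\mu(2T-t)}$ (Corollary \ref{cor-markov}). For general random coefficients we estimate the controls after integration in time, and Example \ref{ex-point} shows that this cannot be avoided.
\end{enumerate}

Riccati equations are not available under general constraints, and we use them only in Corollary \ref{cor-markov}. Several of our tools are borrowed. Reversing the sign of one player to obtain a monotone operator goes back to Rockafellar \cite{Ro1}. Estimating first the trajectory and then the multiplier follows Brezzi \cite{Br}. The exponential weights come from Gr\"une, Schaller and Schiela \cite{GSS}, and the restarting argument from Datko \cite{Da}. The algebraic rate comes from an energy inequality of Saint-Venant type. The difficulty specific to constrained games is that the optimality conditions of the two players are inequalities in opposite directions. A feasible stabilizing control therefore gives no bound on the adjoint process. Lemma \ref{lem-reflect} resolves this.

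Section 2 states the hypotheses and constructs stabilizing controls. Section 3 solves the finite-horizon game. Section 4 proves estimates uniform in $T$ and passes to the limit. Section 5 contains the turnpike theorems and their sharpness.

\section{Preliminaries}

A pair $z=(X,u)$ that solves the equation in \eqref{state} from a time $s$, with $X(s)=\xi\in L^2(\mathcal F_s)$, is a \emph{trajectory with inputs} $(\xi,b,\sigma)$. Here $u,b,\sigma$ may be any locally square-integrable processes; in particular $u$ need not be feasible. A trajectory with zero inputs is \emph{null}. For $v=(v_1,v_2)$ put $\tilde v=(v_1,-v_2)$. If $\zeta$ is the null trajectory with control $v$, then $\tilde\zeta$ denotes the null trajectory with control $\tilde v$. Their states are written $X_\zeta$ and $X_{\tilde\zeta}$. Set
\[
\B_{s,t}(z,z')=\E\int_s^t\ip{\mathbf Qz,z'}\,d\tau .
\]
We drop the subscripts of $\B$ and $\|\cdot\|$ when the interval is clear.

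The recession cone and the lineality space of $\U_k$ are
\[
\V_k=\bigcap_{l\ge1}l^{-1}\U_k,\qquad \V_k^0=\V_k\cap(-\V_k).
\]
Both are closed and convex and satisfy \eqref{paste}. Put $\V=\V_1\times\V_2$ and $\V^0=\V_1^0\times\V_2^0$. Then $\U+\V\subset\U$, because $u+v$ is the limit of $(1-l^{-1})u+l^{-1}(lv)$.

\begin{definition}\label{def-stab}
A class $\W\in\{\U,\V,\V^0\}$ is \emph{stabilizing}, with constant $K_0$, if for every $s\ge0$ and $\xi\in L^2(\mathcal F_s)$ some trajectory with inputs $(\xi,0,0)$ and control in $\W$ satisfies $\|z\|_{s,\infty}\le K_0\|\xi\|$.
\end{definition}

We use the following hypotheses.

\medskip
\textbf{(H1).} There is $\delta\in(0,1]$ such that, for all $T>0$, $k=1,2$ and every null trajectory $\zeta$ in which only Player $k$ acts,
\[
(-1)^{k+1}\B_{0,T}(\zeta,\zeta)\ge\delta\|\zeta\|_{0,T}^2 .
\]

\textbf{(H2).} The class $\U$ is stabilizing.

\medskip
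\textbf{(H3).} The class $\V^0$ is stabilizing.

\medskip
Clearly (H3) implies (H2), and they coincide when there are no constraints. If the control $0$ works in Definition \ref{def-stab}, then (H3) holds whatever the constraints are. From now on $K$ and $c$ are positive constants that depend only on $L$ and $K_0$, while $K_\delta$ may also depend on $\delta$.

Extension by zero shows that (H1) holds on every interval $[s,t]$. Hence all results stated for the initial time $0$ hold for every initial time, with the same constants. Split a null trajectory as $\zeta=\zeta_1+\zeta_2$, where only Player $k$ acts in $\zeta_k$. Then $\tilde\zeta=\zeta_1-\zeta_2$, and (H1) gives
\begin{equation}\label{coer}
\B_{s,t}(\zeta,\tilde\zeta)=\B_{s,t}(\zeta_1,\zeta_1)-\B_{s,t}(\zeta_2,\zeta_2)\ge\frac\delta2\big(\|\zeta\|_{s,t}^2+\|\tilde\zeta\|_{s,t}^2\big).
\end{equation}

\begin{remark}\label{rem-LWZ}
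In \cite{LWZ} the coefficients are functions of a chain $\alpha$ with generator $(\pi_{ij})$. On finite horizons, assumption (A1) there is (H1) with only the norm of the control on the right. Assumption (A2) is $L^2$-stability. By the Lyapunov criterion it provides matrices $\Sigma(i)>0$ with
\[
\Sigma(i)A(i)+A(i)^\top\Sigma(i)+C(i)^\top\Sigma(i)C(i)+\sum_j\pi_{ij}\Sigma(j)\le-I .
\]
When $b=\sigma=0$, It\^o's formula for $\ip{\Sigma(\alpha)X,X}$ then bounds $\|X\|_{s,T}$ by a fixed multiple of $\|X(s)\|+\|u\|_{s,T}$. So (A1)--(A2) imply (H1) and (H3).
\end{remark}

\begin{example}
Let $\alpha$ be a Markov chain that switches between $1$ and $-1$ at rate $4$. Let $dX^k=(X^k+\alpha u_k)dt$ with $u_k\ge0$ for $k=1,2$, and take the running cost $|X^1|^2-|X^2|^2+2X^1X^2+u_1^2-u_2^2$. Then (H1) holds with $\delta=1$. Under the feedback $u_k=4(-\alpha X^k)^+$, the process $X^k$ keeps its sign, and its second moments in the two regimes evolve by the Hurwitz matrix $\left(\begin{smallmatrix}-2&4\\4&-10\end{smallmatrix}\right)$. Thus (H2) holds. The system is unstable, neither player can stabilize it alone, and (H3) fails.
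\end{example}

Every trajectory satisfies, with $K$ independent of the interval,
\begin{equation}\label{forward}
\E\sup_{s\le\tau\le t}|X(\tau)|^2\le K\big(\|X(s)\|^2+\|z\|_{s,t}^2+\|(b,\sigma)\|_{s,t}^2\big).
\end{equation}
Indeed, apply It\^o's formula to $|X|^2$. The drift is at most $K(|z|^2+|b|^2+|\sigma|^2)$. By the Burkholder--Davis--Gundy inequality, the martingale contributes at most $\frac12\E\sup|X|^2+K\|CX+Du+\sigma\|_{s,t}^2$.

\begin{lemma}\label{lem-stab}
{\rm(i)} Under (H2), the cone $\V$ is stabilizing with the same constant.

{\rm(ii)} Let $\W\in\{\V,\V^0\}$ be stabilizing. For any square-integrable inputs $(\xi,b,\sigma)$ on $[s,\infty)$ there is a trajectory with control in $\W$ and
\[
\|z\|_{s,\infty}\le K\big(\|\xi\|+\|(b,\sigma)\|_{s,\infty}\big).
\]
If $b=\sigma=0$, it also satisfies $\sum_{j\ge0}\|z\|_{s+j,s+j+1}\le K\|\xi\|$.
\end{lemma}

\begin{proof}
(i) Let $z^j$ be the trajectory that (H2) gives for the initial state $j\xi$. Then $z^j/j$ starts from $\xi$, has norm at most $K_0\|\xi\|$, and has its control in $l^{-1}\U$ for all $l\le j$. For each $l$, the square-integrable trajectories with inputs $(\xi,0,0)$ and control in $l^{-1}\U$ form a closed convex set. So any weak cluster point of $z^j/j$ is as required.

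(ii) First let $b=\sigma=0$, and let $h$ be a positive integer. Along a trajectory from Definition \ref{def-stab} there is a deterministic time $t_1\in[s,s+h]$ with $\|X(t_1)\|\le K_0h^{-1/2}\|\xi\|$. At $t_1$, switch to the trajectory that the definition gives for $X(t_1)$. By \eqref{forward}, $\|X(s+h)\|\le Kh^{-1/2}\|\xi\|$. We can therefore fix $h$, depending only on $L$ and $K_0$, so that
\[
\|X(s+h)\|\le\tfrac12\|\xi\|,\qquad\|z\|_{s,s+h}\le K\|\xi\|.
\]
For general inputs put $s_j=s+jh$. On $[s_j,s_{j+1}]$ use the control just described for the initial state $X(s_j)$. The resulting control lies in $\W$ by \eqref{paste} and closedness. Let $a_j=\|X(s_j)\|$ and $g_j=\|(b,\sigma)\|_{s_j,s_{j+1}}$. Linearity and Gronwall's inequality give
\[
a_{j+1}\le\tfrac12a_j+Kg_j,\qquad\|z\|_{s_j,s_{j+1}}\le K(a_j+g_j).
\]
Hence $\sum a_j^2\le K(a_0^2+\sum g_j^2)$, and $a_j\le2^{-j}a_0$ when $b=\sigma=0$. Both claims follow.
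\end{proof}

The next lemma says that the system remains stabilizable when the cone of Player 2 is replaced by its negative.

\begin{lemma}\label{lem-reflect}
Assume (H1), and let $\W\in\{\V,\V^0\}$ be stabilizing. Put $\theta=\delta^{-1}$ in the case of $\V$ and $\theta=1$ in the case of $\V^0$. For any inputs $(\xi,b,\sigma)$ on $[s,T]$ there is a trajectory $z'=(X',u')$ with
\[
\tilde u'\in\W,\qquad\|z'\|_{s,T}\le K\theta\big(\|\xi\|+\|(b,\sigma)\|_{s,T}\big).
\]
\end{lemma}

\begin{proof}
For $\V^0$ this is Lemma \ref{lem-stab}(ii), since $\V_2^0=-\V_2^0$. For $\V$, let $z^\pm$ be the trajectories that Lemma \ref{lem-stab}(ii) gives for the inputs $\pm(\xi,b,\sigma)$. Then $\zeta=z^++z^-$ is null, and \eqref{coer} yields $\|\tilde\zeta\|\le2L\delta^{-1}\|\zeta\|$. The trajectory
\[
z'=z^+-\tfrac12(\zeta-\tilde\zeta)
\]
has inputs $(\xi,b,\sigma)$ and obeys the stated bound. Its control is $(u_1^+,-u_2^-)$, so $\tilde u'=(u_1^+,u_2^-)\in\V$.
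\end{proof}

\section{The unique solvability of the finite-horizon game}

The adjoint equation of a trajectory $z$ on $[s,T]$ is
\begin{equation}\label{adj}
dY=-(A^\top Y+C^\top Z+QX+S^\top u+q)\,dt+Z\,dW+dM,
\end{equation}
where $M$ is a square-integrable c\`adl\`ag martingale with $M(s)=0$ and $[M,W]=0$. For each $Y(T)\in L^2(\mathcal F_T)$ it has a unique solution with $\E\sup|Y|^2+\|Z\|_{s,T}^2<\infty$. In these norms the solution is a continuous affine function of $(z,Y(T))$; see \cite[Section 5.1]{EPQ}.

We call $\z=(X,u,Y,Z)$ a \emph{quadruple with data} $f=(b,\sigma,q,r)$ if it solves the state equation and \eqref{adj}. No boundary values are prescribed. To a quadruple we attach
\[
H=B^\top Y+D^\top Z+SX+Ru+r .
\]
Let $z'$ be a trajectory with inputs $(\xi',b',\sigma')$. It\^o's formula for $\ip{Y,X'}$ gives
\begin{equation}\label{dual}
\begin{aligned}
&\E\ip{Y(s),\xi'}+\E\int_s^T\big[\ip{Y,b'}+\ip{Z,\sigma'}+\ip{H,u'}\big]dt\\
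&\qquad=\B_{s,T}(z,z')+\E\int_s^T\big[\ip{q,X'}+\ip{r,u'}\big]dt+\E\ip{Y(T),X'(T)}.
\end{aligned}
\end{equation}
The stochastic integrals have mean zero because $\sup|X'|$ and $\sup|Y|$ are square-integrable. Likewise, It\^o's formula for $|Y|^2$ gives
\begin{equation}\label{backward}
\sup_{s\le t\le T}\|Y(t)\|^2\le\|Y(T)\|^2+K\big(\|\z\|_{s,T}^2+\|q\|_{s,T}^2\big).
\end{equation}
If $s=0$ and $\zeta$ is the null trajectory with control $v$, then \eqref{dual} implies
\begin{equation}\label{expand}
J_T(\xi;u+v)-J_T(\xi;u)=2\E\int_0^T\ip{H,v}dt-2\E\ip{Y(T),X_\zeta(T)}+\B_{0,T}(\zeta,\zeta).
\end{equation}

An \emph{extremal} is a quadruple with feasible control such that, for every $v\in\U$,
\begin{equation}\label{VI}
\E\ip{\tilde H(t),v(t)-u(t)}\ge0\quad\text{for a.e. }t .
\end{equation}
The following result is of a familiar type; see \cite{TLX} for cone constraints.

\begin{theorem}\label{thm-fin}
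Assume (H1). For every $T>0$ and $\xi$, Problem (C-ZLQ)$_T$ has a unique saddle strategy. It is the control of the unique extremal $\bar\z_T$ with $X(0)=\xi$ and $Y(T)=0$.
\end{theorem}

\begin{proof}
Attach to each control $u$ the quadruple with $X(0)=\xi$ and $Y(T)=0$, and write $H^u$ for its process $H$. By \eqref{expand}, (H1) and the convexity of $\U_k$, a feasible $u$ is a saddle strategy if and only if
\[
\E\int_0^T\ip{\tilde H^u,v-u}dt\ge0,\qquad\forall v\in\U .
\]
By \eqref{paste} this is equivalent to \eqref{VI}. The map $u\mapsto\tilde H^u$ is continuous and affine. If $\zeta$ is the null trajectory with control $v$, then \eqref{dual} and \eqref{coer} give
\[
\E\int_0^T\ip{\tilde H^{u+v}-\tilde H^u,v}dt=\B_{0,T}(\zeta,\tilde\zeta)\ge\delta\|v\|_{0,T}^2 .
\]
By the Lions--Stampacchia theorem \cite{LS}, a variational inequality with a bounded coercive bilinear form has exactly one solution in any nonempty closed convex subset of a Hilbert space.
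\end{proof}

For $\W\in\{\V,\V^0\}$, a quadruple has \emph{property} $\mathrm P(\W)$ if, for every $v\in\W$,
\begin{equation}\label{P}
\E\ip{\tilde H(t),u(t)}\le0\le\E\ip{\tilde H(t),v(t)}\quad\text{for a.e. }t .
\end{equation}
The control need not be feasible here. Unlike \eqref{VI}, this property survives multiplication of $(u,H)$ by a positive deterministic function of time.

\begin{lemma}\label{lem-P}
Every extremal has property $\mathrm P(\V)$, and hence $\mathrm P(\V^0)$. The difference of two extremals with the same data is a quadruple with zero data and has property $\mathrm P(\V^0)$.
\end{lemma}

\begin{proof}
For the first claim, test \eqref{VI} with $0$ and with $u+v$, where $v\in\V$. In particular $\E\ip{\tilde H,v}=0$ for $v\in\V^0$, and this identity passes to differences. Testing each of two extremals with the control of the other and adding gives $\E\ip{\tilde H-\tilde H',u-u'}\le0$.
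\end{proof}

\section{Uniform estimates and asymptotics of the saddle strategy}

For a quadruple on $[s,T]$ define the local energy
\[
\En_t(\z)=\|X(t)\|^2+\|Y(t)\|^2+\|\z\|^2_{t,(t+1)\wedge T}.
\]

\begin{proposition}\label{prop-key}
Assume (H1), and let $\W\in\{\V,\V^0\}$ be stabilizing. Every quadruple on $[s,T]$ with data $f$ and property $\mathrm P(\W)$ satisfies
\begin{equation}\label{key}
\En_t(\z)\le K_\delta\big[e^{-\mu(t-s)}\|X(s)\|^2+e^{-\mu(T-t)}\|Y(T)\|^2+\beta^2\big],\qquad s\le t\le T.
\end{equation}
Here $\mu=c\delta^2$ in the case of $\V$ and $\mu=c\delta$ in the case of $\V^0$.
\end{proposition}

\begin{proof}
Put $N=\|X(s)\|+\|Y(T)\|+\|f\|_{s,T}$. All norms of processes below are taken on $[s,T]$.

\emph{Step 1: the trajectory.} Lemma \ref{lem-stab}(ii) gives a trajectory $z^0$ with the same inputs as $z$ on $[s,T]$, with $u^0\in\W$ and $\|z^0\|\le KN$. Then $\zeta=z-z^0$ is null. Apply \eqref{dual} with $z'=\tilde\zeta$. Its left side is $\E\int_s^T\ip{\tilde H,u-u^0}dt$, which is nonpositive by \eqref{P}. Also $\|X_{\tilde\zeta}(T)\|\le K\|\tilde\zeta\|$ by \eqref{forward}. Hence $\B(z,\tilde\zeta)\le KN\|\tilde\zeta\|$, and \eqref{coer} gives
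\[
\frac\delta2\big(\|\zeta\|^2+\|\tilde\zeta\|^2\big)\le\B(z,\tilde\zeta)-\B(z^0,\tilde\zeta)\le KN\|\tilde\zeta\|.
\]
Therefore $\|z\|\le KN/\delta$.

\emph{Step 2: the adjoint process.} Take $z'$ from Lemma \ref{lem-reflect} with the inputs $(0,Y,Z)$. Then $\E\ip{H,u'}=\E\ip{\tilde H,\tilde u'}\ge0$ by \eqref{P}. By \eqref{forward}, $\|z'\|+\|X'(T)\|\le K\theta\|(Y,Z)\|$. So \eqref{dual} yields
\[
\|(Y,Z)\|^2\le K\theta\,(\|z\|+N)\,\|(Y,Z)\|.
\]
Combining this with Step 1, we find $\kappa=K\theta/\delta\ge1$ such that
\begin{equation}\label{L2}
\|\z\|\le\kappa N
\end{equation}
for every quadruple with property $\mathrm P(\W)$, whatever its square-integrable data.

\emph{Step 3: weights.} Let $\mu=1/\kappa$, fix $t$, and put $w(\tau)=e^{-\mu|\tau-t|/2}$. Then $w\z$ is a quadruple with data
\[
wf+\dot w\,(X,0,-Y,0).
\]
The process attached to it is $wH$, so it has property $\mathrm P(\W)$. Let $N_w=w(s)\|X(s)\|+w(T)\|Y(T)\|+\|wf\|$. Since $|\dot w|\le\mu w/2$, estimate \eqref{L2} gives
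\[
\|w\z\|\le\kappa N_w+\tfrac12\|w\z\|,
\]
and so $\|w\z\|\le2\kappa N_w$. Applying \eqref{forward} and \eqref{backward} to $w\z$ gives $\|X(t)\|+\|Y(t)\|\le K_\delta N_w$. Finally, $w\ge e^{-1/2}$ on $[t,t+1]$ and $\|wf\|^2\le2\beta^2\sum_{j\ge0}e^{-\mu j}$. This proves \eqref{key}.
\end{proof}

Under (H2), Proposition \ref{prop-key} bounds each extremal, but it does not apply to differences of extremals. For those we use a differential inequality.

\begin{lemma}\label{lem-comp}
Assume (H1). Let $\z,\z'$ be extremals on $[0,T]$ with the same data and the same initial state, and let $t\le T$. If $\|Y(\tau)-Y'(\tau)\|\le\Lambda$ for all $\tau\in[t,T]$, then
\[
\|z-z'\|_{0,t}^2\le\frac{K_\delta\Lambda^2}{1+T-t}.
\]
\end{lemma}

\begin{proof}
The trajectory $\zeta=z-z'$ is null. Put $F(\tau)=\|\zeta\|_{0,\tau}^2+\|\tilde\zeta\|_{0,\tau}^2$. Apply \eqref{dual} on $[0,\tau]$ to the quadruple $\z-\z'$ and the trajectory $\tilde\zeta$. By Lemma \ref{lem-P} and \eqref{coer},
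\[
\frac\delta2F(\tau)\le-\E\ip{Y(\tau)-Y'(\tau),X_{\tilde\zeta}(\tau)}\le\Lambda\|X_{\tilde\zeta}(\tau)\|,\qquad t\le\tau\le T .
\]
With \eqref{forward}, this gives $F(t)\le K_\delta\Lambda^2$. Moreover $\|X_{\tilde\zeta}(\tau)\|^2\le\dot F(\tau)$ a.e., so $\delta^2F^2\le4\Lambda^2\dot F$ on $[t,T]$. If $F(t)>0$, we integrate $\dot F/F^2$ over $[t,T]$ and obtain $(T-t)F(t)\le4\Lambda^2/\delta^2$. Adding the two bounds proves the lemma.
\end{proof}

A \emph{bounded extremal} is a quadruple on $[0,\infty)$ that is an extremal on every $[0,T]$ and satisfies $\sup_t\En_t(\z)<\infty$.

\begin{theorem}\label{thm-inf}
Assume (H1).

{\rm(i)} The control of any bounded extremal with $X(0)=\xi$ is the unique saddle strategy of Problem (C-ZLQ)$_\infty$.

{\rm(ii)} If (H2) holds, such an extremal $\bar\z_\infty$ exists for every $\xi$, and $\bar z_T\to\bar z_\infty$ in $L^{2,loc}_{\mathbb F}$. For $T\le\infty$ and finite $t\le T$,
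\begin{equation}\label{bound}
\En_t(\bar\z_T)\le K_\delta\big[e^{-\mu t}\|\xi\|^2+\beta^2\big],
\end{equation}
with $\mu=c\delta^2$. Under (H3) one can take $\mu=c\delta$.
\end{theorem}

\begin{proof}
(i) Let $\bar\z$ be a bounded extremal. Let $u\in\U$ differ from $\bar u$ only in its $k$-th component, and let $\zeta$ be the null trajectory with control $u-\bar u$. By \eqref{expand}, \eqref{VI} and (H1),
\[
(-1)^{k+1}\big[J_T(\xi;u)-J_T(\xi;\bar u)\big]\ge\delta\|\zeta\|_{0,T}^2-2\|\bar Y(T)\|\,\|X_\zeta(T)\|.
\]
Here $\|\bar Y(T)\|$ is bounded and $\|X_\zeta(T)\|\le K\|\zeta\|_{0,T}$. If $\|\zeta\|_{0,\infty}=\infty$, the right side tends to $+\infty$. Otherwise $\|X_\zeta(t_j)\|\to0$ along some sequence $t_j\to\infty$, and \eqref{forward} on $[t_j,\infty)$ shows that $\|X_\zeta(T)\|\to0$. In both cases
\begin{equation}\label{strict}
\liminf_{T\to\infty}\,(-1)^{k+1}\big[J_T(\xi;u)-J_T(\xi;\bar u)\big]\ge\delta\|u_k-\bar u_k\|_{0,\infty}^2 ,
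\end{equation}
so $\bar u$ is a saddle strategy.

Let $u$ be any saddle strategy. Omitting $\xi$, consider the four differences
\[
J_T(u_1,\bar u_2)-J_T(\bar u),\quad J_T(\bar u)-J_T(\bar u_1,u_2),\quad J_T(\bar u_1,u_2)-J_T(u),\quad J_T(u)-J_T(u_1,\bar u_2).
\]
Their sum is zero. The first two obey \eqref{strict}, and the last two have nonnegative lower limits. Hence $u=\bar u$.

(ii) For finite $T$, estimate \eqref{bound} follows from Lemmas \ref{lem-stab}(i) and \ref{lem-P} and Proposition \ref{prop-key}. For $t\le T<T'$, Lemma \ref{lem-comp} then gives
\[
\|\bar z_T-\bar z_{T'}\|_{0,t}^2\le K_\delta\,\frac{\|\xi\|^2+\beta^2}{1+T-t}.
\]
So $\bar z_T$ converges in $L^{2,loc}_{\mathbb F}$ to a trajectory $\bar z_\infty$ with feasible control. By \eqref{forward}, the states also converge in $L^2$ at each time.

Choose $T_j\to\infty$ so that $\bar Y_{T_j}(l)$ converges weakly in $L^2$ for every integer $l\ge1$. The solution of \eqref{adj} on $[0,l]$ is a continuous affine function of $(z,Y(l))$. Hence $(\bar Y_{T_j},\bar Z_{T_j})$ converges weakly on each $[0,l]$ to a solution $(\bar Y_\infty,\bar Z_\infty)$ of the adjoint equation of $\bar z_\infty$, and $\bar Y_{T_j}(t)\rightharpoonup\bar Y_\infty(t)$ for every $t$. The limits for different $l$ agree. Weak lower semicontinuity gives \eqref{bound} for $T=\infty$.

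For $v\in\U$ and a bounded Borel set $\Gamma$, we have $\E\int_\Gamma\ip{\tilde H_{T_j},v-\bar u_{T_j}}dt\ge0$ for large $j$. The first factor converges weakly and the second strongly, so the inequality passes to the limit. Thus $\bar\z_\infty$ satisfies \eqref{VI} and is a bounded extremal.
\end{proof}

In the setting of \cite{LWZ}, estimate \eqref{bound} shows that $\bar u_\infty$ is square-integrable on $[0,\infty)$, and $J_T\to J_\infty$ for all square-integrable controls. So $\bar u_\infty$ is the infinite-horizon saddle strategy considered there.

\section{The turnpike property}

\begin{theorem}\label{thm-main}
Assume (H1)--(H2). With $\lambda=c\delta^2$, for all initial states $\xi,\xi'$ and all $0\le t\le T$,
\begin{align}
\E\sup_{\tau\le t}|\bar X_T(\tau)-\bar X_\infty(\tau)|^2+\|\bar z_T-\bar z_\infty\|_{0,t}^2
&\le K_\delta\,\frac{e^{-\lambda T}\|\xi\|^2+\beta^2}{1+T-t},\label{main1}\\
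\E\sup_{\tau\ge t}|\bar X_\infty(\tau)-\bar X'_\infty(\tau)|^2+\|\bar z_\infty-\bar z'_\infty\|_{t,\infty}^2
&\le K_\delta\,\frac{e^{-\lambda t}(\|\xi\|^2+\|\xi'\|^2)+\beta^2}{1+t}.\label{main2}
\end{align}
\end{theorem}

\begin{proof}
Let $\lambda=\mu/2$, with $\mu=c\delta^2$ as in \eqref{bound}. Put $t_1=(t+T)/2$. Since $t_1\ge T/2$, estimate \eqref{bound} gives
\[
\|\bar Y_T(\tau)-\bar Y_\infty(\tau)\|^2\le K_\delta\big(e^{-\lambda T}\|\xi\|^2+\beta^2\big),\qquad t_1\le\tau\le T.
\]
Apply Lemma \ref{lem-comp} at the time $t_1\ge t$, and then \eqref{forward}. This proves \eqref{main1}.

For \eqref{main2}, let $\z=\bar\z_\infty-\bar\z'_\infty$, a quadruple with zero data. By \eqref{bound}, $\En_\tau(\z)\le\Lambda^2$ for all $\tau\ge t/2$, where
\[
\Lambda^2=K_\delta\big[e^{-\lambda t}(\|\xi\|^2+\|\xi'\|^2)+\beta^2\big].
\]
Fix $s\ge t/2$ and put $a=\|X(s)\|\le\Lambda$. Let $z^0$ be the trajectory on $[s,\infty)$ that Lemma \ref{lem-stab} gives for the inputs $(X(s),0,0)$. Then $\|z^0\|_{s,\infty}\le Ka$, and
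\[
\E\int_s^\infty|H|\,|u^0|\,d\tau\le\sum_{j\ge0}\|H\|_{s+j,s+j+1}\|u^0\|_{s+j,s+j+1}\le K\Lambda a .
\]
The trajectory $\zeta=z-z^0$ is null from time $s$. Apply \eqref{dual} on $[s,\rho]$ with $z'=\tilde\zeta$, and recall that $\E\ip{\tilde H,u}\le0$ by Lemma \ref{lem-P}. Together with \eqref{coer}, this gives
\[
\frac\delta2\big(\|\zeta\|_{s,\rho}^2+\|\tilde\zeta\|_{s,\rho}^2\big)\le Ka\|\tilde\zeta\|_{s,\rho}+K\Lambda a+\Lambda\|X_{\tilde\zeta}(\rho)\|.
\]
Since $\|X_{\tilde\zeta}(\rho)\|\le K\|\tilde\zeta\|_{s,\rho}$, the left side stays bounded as $\rho\to\infty$. Hence $\|X_{\tilde\zeta}(\rho_j)\|\to0$ along some sequence $\rho_j\to\infty$. Passing to the limit and using Young's inequality, we get $\|\zeta\|_{s,\infty}^2\le K_\delta(a^2+\Lambda a)$. Therefore
\[
F(s)\triangleq\|z\|_{s,\infty}^2\le K_\delta\Lambda\|X(s)\|,\qquad s\ge t/2 .
\]
In particular $F(t)\le K_\delta\Lambda^2$. Since $\|X(s)\|^2\le-\dot F(s)$ a.e., we also have $F^2\le-K_\delta\Lambda^2\dot F$ on $[t/2,t]$. If $F(t)>0$, integration gives $tF(t)\le K_\delta\Lambda^2$. This proves the bound on the second term of \eqref{main2}.

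It remains to bound the supremum. If $t\ge1$, choose $s\in[t-1,t]$ with $\|X(s)\|^2\le F(t-1)$. Apply \eqref{forward} on $[s,\infty)$, and then the bound just proved at the time $t-1$. If $t<1$, apply \eqref{forward} on $[0,\infty)$ and the bound at time $0$.
\end{proof}

\begin{remark}
Hypothesis (H2) cannot be weakened. Take zero data and $\xi'=0$, so that $\bar z'_\infty=0$ by Theorem \ref{thm-inf}(i). If \eqref{main2} holds from every initial time $s$ with one constant, then $\|\bar z_\infty\|_{s,\infty}$ is at most a fixed multiple of $\|\xi\|$, which is (H2).
\end{remark}

\begin{example}[The order in \eqref{main1} is optimal]\label{ex-alg}
Let $n=1$ and $\xi=1$. Let $u_1=(v,v')$ take values in $[0,\infty)^2$, let $dX=(v-v')dt$, and take the running cost
\[
X^2+|u_1|^2-u_2^2+2(v+v').
\]
Then (H1) holds with $\delta=1$, and the feedback $u_1=(X^-,X^+)$ gives (H2). A deterministic quadruple with $Z=0$ is an extremal if
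\[
\dot Y=-X,\qquad v=(-Y-1)^+,\qquad v'=(Y-1)^+,\qquad u_2=0 .
\]
The pair $X=e^{-t}$, $Y=1+e^{-t}$ defines a bounded extremal, so $\bar X_\infty(t)=e^{-t}$. For $T>1$, let $\tau\in(0,T)$ solve $\cosh\tau=T-\tau$. Substitution shows that
\[
\bar X_T(t)=\frac{\cosh\big((\tau-t)^+\big)}{T-\tau},\qquad\bar Y_T(t)=\int_t^T\bar X_T(s)\,ds .
\]
Thus $\bar X_T\ge1/T$ on all of $[0,T]$. For large $T$ we have $\bar X_T-\bar X_\infty\ge1/(2T)$ on $[T/4,T/2]$, and so
\[
\|\bar z_T-\bar z_\infty\|_{0,T/2}^2\ge\frac1{16T}.
\]
Hence $(1+T-t)^{-1}$ cannot be replaced in \eqref{main1} by any function of $T-t$ of smaller order.
\end{example}

Hypothesis (H3) fails in this example. When it holds, the exponential rate returns for all data.

\begin{theorem}\label{thm-exp}
Assume (H1) and (H3). With $\mu=c\delta$, for all $\xi,\xi'$ and all $0\le t\le T$,
\begin{align}
\En_t(\bar\z_T-\bar\z'_T)&\le K_\delta\,e^{-\mu t}\|\xi-\xi'\|^2,\label{exp1}\\
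\En_t(\bar\z_T-\bar\z'_\infty)&\le K_\delta\big[e^{-\mu t}\|\xi-\xi'\|^2+e^{-\mu(2T-t)}\|\xi'\|^2+e^{-\mu(T-t)}\beta^2\big].\label{exp2}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem-P}, both differences have zero data and property $\mathrm P(\V^0)$. Both have the initial state $\xi-\xi'$. The terminal value of the adjoint process is $0$ for the first and $-\bar Y'_\infty(T)$ for the second. By \eqref{bound},
\[
\|\bar Y'_\infty(T)\|^2\le K_\delta\big(e^{-\mu T}\|\xi'\|^2+\beta^2\big).
\]
Now apply Proposition \ref{prop-key} with $\W=\V^0$ and zero data.
\end{proof}

\begin{proposition}\label{prop-nec}
Assume (H1). Let $\U_k$ consist of all controls with values in a fixed closed convex set $U_k\subset\R^{m_k}$ containing $0$. If \eqref{exp1} holds from every initial time, with constants independent of that time, of $T$ and of the data, then (H3) holds.
\end{proposition}

\begin{proof}
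Let $E_k$ be the lineality space of $U_k$. A nonempty closed convex set that contains no line has an exposed point \cite[Corollary 18.5.3 and Theorem 18.6]{Ro2}. Applying this to $U_k\cap E_k^\perp$, we find $u_k^*\in U_k$ and $p_k\in\R^{m_k}$ such that $\ip{p_k,v-u_k^*}\ge0$ for $v\in U_k$, with equality exactly on $u_k^*+E_k$. For $j\ge1$ take the bounded data
\[
b=-Bu^*,\qquad\sigma=-Du^*,\qquad q=-S^\top u^*,\qquad r=-Ru^*+j\tilde p .
\]
Then $(0,u^*,0,0)$ is an extremal with $\tilde H=jp$. It therefore solves the game on $[s,T]$ from the state $0$.

Subtract it from the solution starting at $\xi$, and call the difference $\z^j$. Summing \eqref{exp1} over unit intervals gives $\|z^j\|_{s,T}\le K_1\|\xi\|$, with $K_1$ independent of $j,s,T$. Since $\z^j$ has zero data and $Y^j(T)=0$, the norms $\|H^j\|_{s,T}$ are bounded in $j$ for fixed $T$. Testing \eqref{VI} with $u^*$ gives
\[
0\le j\,\E\int_s^T\ip{p,u^j}dt\le\|H^j\|_{s,T}\|u^j\|_{s,T}.
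\]
Let $z$ be a weak cluster point of $z^j$. It is a trajectory with inputs $(\xi,0,0)$ and $\|z\|_{s,T}\le K_1\|\xi\|$. Moreover $u^*+u$ is feasible and $\E\int_s^T\ip{p,u}dt=0$. Hence $u$ takes values in $E_1\times E_2$, so $u\in\V^0$. Extend $z$ by zero beyond $T$ and take a weak cluster point as $T\to\infty$. This gives the trajectory required by (H3).
\end{proof}

\begin{example}[The order of the exponent in Theorem \ref{thm-exp} is optimal]
Let $0<\varepsilon\le1$. Let $dX^k=v_k\,dt$ with $v_k=u_k-X^k$ for $k=1,2$, without constraints, and take the running cost
\[
v_1^2-v_2^2+2X^1v_2+\varepsilon\big(|X^1|^2-|X^2|^2\big).
\]
The constants $L$ and $K_0$ can be chosen independently of $\varepsilon$. Since $u_k^2+|X^k|^2\le2v_k^2+3|X^k|^2$, hypothesis (H1) holds with $\delta=\varepsilon/3$. For a deterministic quadruple with $Z=0$, the condition $H=0$ and equation \eqref{adj} read
\[
Y=(-v_1,\;v_2-X^1),\qquad\dot v_1=v_2+\varepsilon X^1,\qquad\dot v_2=v_1+\varepsilon X^2 .
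\]
They are solved by $X^1=X^2=e^{-\gamma t}$, where $\gamma\in(0,\varepsilon)$ satisfies $\gamma^2+\gamma=\varepsilon$. By Theorem \ref{thm-inf}(i), this is $\bar X_\infty$ for $\xi=(1,1)$. Taking $\xi'=0$ and $T\to\infty$ in \eqref{exp2} shows that any valid exponent satisfies $\mu\le2\gamma<6\delta$.
\end{example}

We now return to Markovian switching, where the controls can be estimated at each time. Bounds of product form are known for control problems \cite{MWY}, and one for the state occurs inside the proof of \eqref{old} in \cite{LWZ}.

\begin{corollary}\label{cor-markov}
Consider the homogeneous unconstrained game of \cite{LWZ} under its assumptions (A1)--(A2). There are $K',\mu>0$ such that, for all $x\in\R^n$, all initial regimes $i$ and all $0\le t\le T$,
\[
\E\big[|\bar X_T(t)-\bar X_\infty(t)|^2+|\bar u_T(t)-\bar u_\infty(t)|^2\big]\le K'|x|^2e^{-\mu(2T-t)} .
\]
In particular, \eqref{old} holds.
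\end{corollary}

\begin{proof}
We use the following finite-horizon facts from \cite[Theorem 3.1 and Corollary 3.1]{LWZ}. The coupled Riccati equations have a symmetric solution $P_T(t,i)$, and the value of the game is $\ip{P_T(0,i)x,x}$. The diagonal blocks of $\mathcal N_T=R+D^\top P_TD$ satisfy $\mathcal N_{T,11}\ge\delta_0I$ and $\mathcal N_{T,22}\le-\delta_0I$, where $\delta_0$ is the constant in (A1). Finally,
\[
\bar u_T(t)=\Theta_T(t,\alpha_t)\bar X_T(t),\qquad\Theta_T=-\mathcal N_T^{-1}(B^\top P_T+D^\top P_TC+S).
\]
The Riccati equations are autonomous, so $P_T(t,i)=P_{T-t}(0,i)$. Also $|\mathcal N_T^{-1}|\le1/\delta_0$, because $\ip{\mathcal N_Tv,\tilde v}\ge\delta_0|v|^2$.

By Remark \ref{rem-LWZ}, Theorem \ref{thm-exp} applies. Without constraints $H=0$, so \eqref{dual} gives $\ip{P_T(0,i)x,x}=\E\ip{\bar Y_T(0),x}$. Estimate \eqref{exp2} with $\xi=\xi'=x$ and $t=0$ gives $\|\bar Y_T(0)-\bar Y_\infty(0)\|\le K'e^{-\mu T}|x|$. Hence $P_T(0,i)$ converges with error $O(e^{-\mu T})$. It follows that $\Theta_T$ is uniformly bounded and that
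\[
|\Theta_T(t,i)-\Theta(i)|\le K'e^{-\mu(T-t)}
\]
for some matrices $\Theta(i)$. Letting $T\to\infty$ gives $\bar u_\infty=\Theta(\alpha)\bar X_\infty$. Therefore
\[
\bar u_T-\bar u_\infty=\Theta_T(\bar X_T-\bar X_\infty)+(\Theta_T-\Theta)\bar X_\infty .
\]
By \eqref{exp2}, the first term and $\bar X_T(t)-\bar X_\infty(t)$ have mean square at most $K'|x|^2e^{-\mu(2T-t)}$. By \eqref{bound}, the second term has mean square at most $K'e^{-2\mu(T-t)}e^{-\mu t}|x|^2$, which is the same quantity.
\end{proof}

\begin{example}[No pointwise bound on the controls in general]\label{ex-point}
Let $dX^1=-X^1dt+u_1dW$ and $dX^2=-X^2dt$, with $\xi=(0,1)$ and no constraints. Take the running cost
\[
u_1^2-u_2^2+2\,\mathbf 1_{\{t\ge1\}}\operatorname{sgn}(W(1))\,X^1X^2 .
\]
Hypotheses (H1) and (H3) hold, and $\bar u_{1,T}=-\bar Z_T^1$. For $t<1<T$,
\[
\bar Y^1_T(t)=\tfrac12e^t\big(e^{-2}-e^{-2T}\big)\,\E[\operatorname{sgn}W(1)\mid\mathcal F_t].
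\]
Let $\phi_s$ be the centered Gaussian density with variance $s$. The Brownian integrand of the conditional expectation is $2\phi_{1-t}(W(t))$. Hence $\bar u_{1,T}(t)-\bar u_{1,\infty}(t)=e^{t-2T}\phi_{1-t}(W(t))$, and
\[
\E|\bar u_{1,T}(t)-\bar u_{1,\infty}(t)|^2=\frac{e^{2t-4T}}{2\pi\sqrt{1-t^2}}\qquad\text{for a.e. }t<1 .
\]
This is unbounded as $t\uparrow1$. So for general random coefficients the control error must be integrated in time, as it is in Theorems \ref{thm-main} and \ref{thm-exp}.
\end{example}

\end{document}
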